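\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,fullpage}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\diag}{diag}
\newcommand{\per}{\mathrm{per}}
\newcommand{\ub}{\bar u}
\newcommand{\rb}{\bar\rho}
\newcommand{\tb}{\bar\theta}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Linearized compressible Navier--Stokes system: a short proof]
{Boundary null controllability of the one-dimensional linearized compressible
Navier--Stokes system: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article gives a short, self-contained proof of Kumbhakar's null
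controllability theorems, in corrected form, for the compressible Navier--Stokes
system on $(0,2\pi)$ linearized around a constant state with velocity $\ub>0$.
The control is the difference between the two boundary values of one unknown,
and the initial states have mean zero. The fluid is either barotropic, or
non-barotropic with distinct diffusion coefficients. For each choice of control
we find the optimal space of square integrable initial states. Null
controllability holds in that space if and only if $T>2\pi/\ub$ and the nonzero
eigenvalues of the generator are geometrically simple. The control is written as
a series by means of the Paley--Wiener theorem, with no Ingham-type inequality,
Riesz basis or Diophantine condition. There are two corrections to the original
statements: a further family of barotropic coefficients has to be excluded, and
the control in temperature requires more regular initial states.
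\end{abstract}

\maketitle
\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and main results}

\subsection{Linearized compressible Navier--Stokes system in 1d}
The density $\rho$ and velocity $u$ of a viscous compressible fluid in one
dimension obey
\[
\rho_t+(\rho u)_x=0,\qquad \rho(u_t+uu_x)+P_x=(\lambda+2\mu)u_{xx},
\]
where $\lambda+2\mu>0$. In a barotropic fluid the pressure is $P=a\rho^\gamma$,
with $a>0$ and $\gamma\ge1$. In a non-barotropic ideal gas it is
$P=R\rho\theta$, and the temperature $\theta$ satisfies
\[
c_0\rho(\theta_t+u\theta_x)+R\rho\theta u_x
=\kappa\theta_{xx}+(\lambda+2\mu)u_x^2,
\]
with $R,c_0,\kappa>0$. We linearize around constants $\rb,\ub,\tb>0$ and put
\[
\lambda_0:=\frac{\lambda+2\mu}{\rb},\qquad
\kappa_0:=\frac{\kappa}{\rb c_0},\qquad b:=a\gamma\rb^{\gamma-2}.
\]
Kumbhakar \cite[Theorems 1.2, 1.3 and 1.7]{K} studied the null controllability
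of the two linearized systems by one boundary control. Our aim is a simpler
proof of those theorems. Some cases of them are false as stated (Remarks
\ref{rem_b} and \ref{rem_nb}). We therefore prove necessary and sufficient
conditions, which give every valid case and disprove the others.

Function spaces in $x$ are taken on $(0,2\pi)$. We write $H^s_\per$,
$s\in\mathbb R$, for the periodic Sobolev spaces, and a dot indicates mean
value zero.

\begin{definition}
An initial state \emph{can be driven to zero} at time $T$ if some control in
$L^2(0,T)$ makes the solution vanish at time $T$. A system is \emph{null
controllable} at time $T$ in a space $X$ if this is true of every state in $X$.
\end{definition}

\subsection{The barotropic case}
In $(0,T)\times(0,2\pi)$ we consider
\begin{equation}\label{sys_b}
\begin{dcases}
\rho_t+\ub\rho_x+\rb u_x=0,\\
u_t-\lambda_0u_{xx}+\ub u_x+b\rho_x=0,
\end{dcases}
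\end{equation}
with initial state $(\rho_0,u_0)$ and boundary conditions
\begin{equation}\label{bc_b}
\rho(t,0)=\rho(t,2\pi)+p(t),\quad u(t,0)=u(t,2\pi)+q(t),\quad
u_x(t,0)=u_x(t,2\pi).
\end{equation}
Only one control is active: $q=0$ for the \emph{control in density}, and $p=0$
for the \emph{control in velocity}. We call the coefficients \emph{resonant} if
\begin{equation}\label{R1}
4(b\rb-\ub^2)=\lambda_0^2n^2\quad\text{for some integer }n\ge1,
\end{equation}
or if, for some integers $n,l$ with $1\le n<|l|$,
\begin{equation}\label{R2}
\frac{4b\rb}{\lambda_0^2}=n^2\Big(2-\frac{n^2}{l^2}\Big)
\quad\text{and}\quad
\frac{4\ub^2}{\lambda_0^2}=\frac{n^4(l+n)}{l^2(l-n)}.
\end{equation}

\begin{theorem}[Control in density]\label{thm_den}
With the control in density, \eqref{sys_b}--\eqref{bc_b} is null controllable at
time $T$ in $(\dot L^2)^2$ if and only if $T>2\pi/\ub$ and the coefficients are
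not resonant.
\end{theorem}

\begin{theorem}[Control in velocity]\label{thm_vel}
Consider \eqref{sys_b}--\eqref{bc_b} with the control in velocity.
\begin{enumerate}[(i)]
\item It is null controllable at time $T$ in $\dot H^1_\per\times\dot L^2$ if
and only if $T>2\pi/\ub$ and the coefficients are not resonant.
\item A state in $(\dot L^2)^2$ with $\rho_0\notin H^1_\per$ cannot be driven to
zero at any time. In particular, null controllability fails in
$\dot H^s_\per\times\dot L^2$ for $0\le s<1$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem_b}
Theorems 1.2(i) and 1.3(i) of \cite{K}, where $\lambda_0$ is called $\mu_0$,
exclude \eqref{R1} but not \eqref{R2}. For $\lambda_0=10$, $b\rb=369$, $\ub=18$
we have $2\sqrt{b\rb-\ub^2}/\lambda_0=3/\sqrt5\notin\mathbb N$, so their
hypothesis holds. But \eqref{R2} holds with $(n,l)=(3,5)$: the Fourier modes $3$
and $5$ share the eigenvalue $-45-90i$, and the system is not null controllable.
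Such coincidences are missed in \cite[Lemma 2.7]{K}. They affect only countably
many values of the pair $(b\rb/\lambda_0^2,\ub/\lambda_0)$.
\end{remark}

\subsection{The non-barotropic case}
The system is now
\begin{equation}\label{sys_nb}
\begin{dcases}
\rho_t+\ub\rho_x+\rb u_x=0,\\
u_t-\lambda_0u_{xx}+\frac{R\tb}{\rb}\rho_x+\ub u_x+R\theta_x=0,\\
\theta_t-\kappa_0\theta_{xx}+\frac{R\tb}{c_0}u_x+\ub\theta_x=0,
\end{dcases}
\end{equation}
with initial state $(\rho_0,u_0,\theta_0)$, the conditions \eqref{bc_b}, and
\begin{equation}\label{bc_nb}
\theta(t,0)=\theta(t,2\pi)+r(t),\quad\theta_x(t,0)=\theta_x(t,2\pi).
\end{equation}
One of $p,q,r$ is the control, and the other two vanish. Let $A$ be the
generator of the uncontrolled system. The role of non-resonance is played by the
condition
\begin{equation}\label{S}
\text{every nonzero eigenvalue of $A$ has geometric multiplicity one.}\tag{S}
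\end{equation}

\begin{theorem}\label{thm_nb}
Assume $\lambda_0\ne\kappa_0$, and let
\[
X:=\begin{cases}
(\dot L^2)^3&\text{for the control in density},\\
\dot H^1_\per\times(\dot L^2)^2&\text{for the control in velocity},\\
\{(\rho_0,u_0,\theta_0)\in(\dot L^2)^3:\lambda_0\rho_0'+\rb u_0\in H^1_\per\}
&\text{for the control in temperature}.
\end{cases}
\]
\begin{enumerate}[(i)]
\item The system \eqref{sys_nb}, \eqref{bc_b}, \eqref{bc_nb} is null
controllable at time $T$ in $X$ if and only if $T>2\pi/\ub$ and \eqref{S} holds.
\item A state in $(\dot L^2)^3\setminus X$ cannot be driven to zero at any time.
\end{enumerate}
\end{theorem}

Here $\rho_0'$ is the derivative of $\rho_0$ as a periodic distribution. The
third space contains $\dot H^2_\per\times\dot H^1_\per\times\dot L^2$.

\begin{remark}\label{rem_nb}
Theorem 1.7 of \cite{K} assumes geometric simplicity, and also that
$\sqrt{\lambda_0/\kappa_0}$ is an irrational number satisfying a Diophantine
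condition. For the controls in density and velocity we reach the same conclusion
with the last assumption weakened to $\lambda_0\ne\kappa_0$.

For the control in temperature, \cite{K} asserts null controllability in
$\dot H^1_\per\times(\dot L^2)^2$. This fails whenever $\lambda_0\ne\kappa_0$:
apply (ii) to $(\rho_0,0,0)$ with $\rho_0\in\dot H^1_\per\setminus H^2_\per$.
The reason is that the temperature component of the $n$th hyperbolic eigenvector
has size $n^{-2}$ (see Section \ref{sec_nb}), whereas \cite[Remark 3.8]{K} gives
$|n|^{-1}$.
\end{remark}

The three theorems also settle the times left open in
\cite[Remarks 1.4 and 1.9]{K}, namely $T=2\pi/\ub$ for every control and
$T<2\pi/\ub$ for the controls in velocity and temperature.

\subsection{A biorthogonal family}
The analytic part of the proof is the lemma below. Given $\omega\in\mathbb R$
and $N\in\mathbb N$, put $\sigma_n:=-\omega-i\ub n$ for $n\in\mathbb Z$, and
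consider sets $\Lambda^h,\Lambda^p\subset\mathbb C$ such that
\begin{itemize}
\item[(H)] $\Lambda^h=\{\nu_n^h:|n|>N\}$, with
$\sum_{|n|>N}|\nu_n^h-\sigma_n|\le\ub/8$;
\item[(P)] $\Lambda^p$ is an infinite subset of $\{\Re z\le-\omega-\ub\}$ whose
points are at least $\ub$ apart, and there is $K$ such that every closed disc of
radius $L\ge\ub/2$ contains at most $K\sqrt L$ of them.
\end{itemize}

\begin{lemma}\label{lem_key}
Assume {\rm(H)} and {\rm(P)}, and let $\Lambda:=\Lambda^h\cup\Lambda^p$.
\begin{enumerate}[(i)]
\item Let $I$ be a compact interval of length greater than $2\pi/\ub$. There are
functions $g_\nu\in C^\infty(\mathbb R)$, $\nu\in\Lambda$, supported in $I$,
such that $\sup_\nu\|g_\nu\|_{C^2}<\infty$ and
\begin{equation}\label{biorth}
\int_Ig_\nu(t)e^{(\nu-\nu')t}\,dt=\delta_{\nu\nu'}
\qquad(\nu,\nu'\in\Lambda).
\end{equation}
\item If $f\in L^2(0,2\pi/\ub)$ and $\int_0^{2\pi/\ub}f(t)e^{-\nu t}\,dt=0$ for
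all $\nu\in\Lambda$, then $f=0$.
\end{enumerate}
\end{lemma}

We shall take for $\Lambda$ the high-frequency spectrum of $A$, with its
hyperbolic part $\Lambda^h$ and its parabolic part $\Lambda^p$. The null control
is then
\begin{equation}\label{control}
f(t)=\sum_{\nu\in\Lambda}c_\nu e^{\nu t}g_\nu(t)+Q\Big(\frac d{dt}\Big)g(t).
\end{equation}
The numbers $c_\nu$ are read off from the initial state. The last term, with $Q$
a polynomial and $g$ a fixed test function, takes care of the low frequencies,
including Jordan blocks and the mean value.

\subsection*{Notations}
For a compactly supported $f$ we write
$\widehat f(z):=\int f(t)e^{-zt}\,dt$, where $z$ is a complex number or a square
matrix. Controls are extended by zero outside $(0,T)$. They may be complex,
since for a real state the real part of a null control is a null control. On
$\mathbb C^d$, with canonical basis $(e_k)$, the product $v\cdot w=\sum v_kw_k$
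is bilinear. Positive constants $c,C$ do not depend on $n$, $\nu$ or $z$, and
$x\asymp y$ means $cy\le x\le Cy$.

\bigskip

Let us place the argument among earlier works. For the nonlinear barotropic
system with two boundary controls we refer to Ervedoza, Glass, Guerrero and Puel
\cite{EGGP}. Interior control of the linearized periodic system was studied by
Chowdhury, Mitra, Ramaswamy and Renardy \cite{CMRR}, and that of general
parabolic-transport systems in \cite{BKL,KL}. Maity \cite{Maity} proved negative
results for non-barotropic fluids. Chowdhury and Mitra \cite{CM}, following
Martin, Rosier and Rouchon \cite{MRR}, treated \eqref{sys_b} with the boundary
control in velocity by the method of moments. Their biorthogonal functions have
polynomially growing bounds, and their result holds in
$\dot H^{s+1}_\per\times\dot H^s_\per$ for $s>9/2$.

Kumbhakar \cite{K} avoids this loss by proving observability inequalities. That
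proof uses a Riesz basis of generalized eigenfunctions, a separate argument for
multiple eigenvalues, and the parabolic-hyperbolic Ingham-type inequality of
\cite[Proposition 1.6]{BCDK}. The inequality rests in turn on a perturbed Ingham
inequality and on a theorem about parabolic biorthogonal families, and it has to
be extended for \eqref{sys_nb}. Earlier inequalities of this kind are due to
Zhang and Zuazua \cite{ZZ} and to Komornik and Tenenbaum \cite{KT}, and a recent
refinement to Han, Yu and Zuazua \cite{HYZ}. There are also abstract results for
combining two systems driven by one control and for recovering finitely many
modes; see Olive \cite{Olive} and the account given there of the work of Tucsnak
\cite{Tucsnak}. To apply them one must still supply the controllability of each
branch.

We return to the method of moments \cite{FR}. The uniform bound in Lemma
\ref{lem_key} treats both branches at once and loses no derivative, so no result
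from control theory or nonharmonic Fourier analysis is needed. The devices behind
the lemma are classical. They are functions of sine type \cite{Levin}, infinite
products of cardinal sines or cosines used as multipliers \cite{Ingham,LK}, and
products centred at each exponent and estimated through a uniform counting
function \cite{SAI}. Treating the low frequencies last is the strategy of
\cite{BKL,KL,Olive}; here it reduces to the test of Hautus \cite{Hautus}. The
obstruction at the critical time, and the description of the controllable states
by their hyperbolic moments, have close counterparts for a wave-heat system in
\cite[Theorems 2.4 and 2.5]{HYZ}.

\medskip
The plan is as follows.
\begin{itemize}
\item[--] Section \ref{sec_key} proves Lemma \ref{lem_key}.
\item[--] Section \ref{sec_b} proves Theorems \ref{thm_den} and \ref{thm_vel},
by an argument written for two or three unknowns.
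\item[--] Section \ref{sec_nb} checks the one lemma that changes for Theorem
\ref{thm_nb}.
\item[--] Section \ref{sec_com} contains some comments, and Appendix \ref{app}
derives \eqref{R1} and \eqref{R2}.
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Construction of the biorthogonal family}\label{sec_key}

We use the Paley--Wiener theorem \cite[Theorem 7.3.1]{Hormander}: an entire
function $G$ equals $\widehat g$ for a smooth $g$ supported in $[-L,L]$ if and
only if $|G(z)|\le C_m(1+|z|)^{-m}e^{L|\Re z|}$ for every $m\in\mathbb N$. In
that case $g(t)=\frac1{2\pi}\int_{\mathbb R}G(iy)e^{iyt}\,dy$.

\begin{proof}[Proof of Lemma \ref{lem_key}]
Put $\tau:=\pi/\ub$. Translating $g_\nu$ preserves \eqref{biorth}, so we may
assume $I=[-\tau-2\epsilon,\tau+2\epsilon]$ with $\epsilon>0$.

\smallskip
\noindent\textit{Step 1. The hyperbolic zeros.}
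Let $\Delta_n$ be the open disc of centre $\sigma_n$ and radius $\ub/4$, and let
$\Omega:=\mathbb C\setminus\bigcup_{n\in\mathbb Z}\Delta_n$. Note that
$\Lambda^p\subset\Omega$. By (H), the function
\[
S(z):=\sinh\big(\tau(z+\omega)\big)
\prod_{|n|>N}\Big(1-\frac{\nu_n^h-\sigma_n}{z-\sigma_n}\Big)
\]
is entire. Its zeros are simple, one in each $\Delta_n$: they are $\nu_n^h$ for
$|n|>N$ and $\sigma_n$ for $|n|\le N$. On $\Omega$ the moduli of the fractions
add up to at most $1/2$, so the product has modulus between $1/2$ and $2$. Since
$|\sinh(x+iy)|^2=\sinh^2x+\sin^2y$, we get
\begin{equation}\label{sine}
|S(z)|\asymp e^{\tau|\Re z|}\qquad(z\in\Omega).
\end{equation}
Set $S_\nu:=S$ if $\nu\in\Lambda^p$, and $S_\nu(z):=S(z)/(z-\nu)$ if
$\nu\in\Lambda^h$. Then
\begin{equation}\label{Snu}
|S_\nu(z)|\le Ce^{\tau|\Re z|}\quad(z\in\mathbb C),\qquad
|S_\nu(\nu)|\ge ce^{\tau|\Re\nu|}.
\end{equation}
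The upper bound holds on $\Omega$ by \eqref{sine}, because
$\operatorname{dist}(\Lambda^h,\Omega)\ge\ub/8$, and it extends to the discs by
the maximum principle. For $\nu\in\Lambda^p$ the lower bound is \eqref{sine}.
For $\nu=\nu_n^h$ it follows from \eqref{sine} and the maximum principle for
$1/S_\nu$ in $\Delta_n$.

\smallskip
\noindent\textit{Step 2. The parabolic zeros.}
Given $\nu\in\Lambda$, list the points of $\Lambda^p\setminus\{\nu\}$ as
$\nu+\zeta_j$, with $\ub/2\le|\zeta_1|\le|\zeta_2|\le\cdots$. By (P),
$|\zeta_j|\ge(j/K)^2$. Let $\ell_j$ be the constant multiple of $j^{-4/3}$ for
which $2\sum_j\ell_j=\epsilon$, and define
\[
P_\nu(z):=\prod_{j\ge1}\Big(1-\frac{z^2}{\zeta_j^2}\Big)
\Big(\frac{\sinh\ell_jz}{\ell_jz}\Big)^2
=\prod_{j\ge1}\bigg[\Big(\frac{\sinh\ell_jz}{\ell_jz}\Big)^2
-\Big(\frac{\sinh\ell_jz}{\ell_j\zeta_j}\Big)^2\bigg].
\]
The first form shows that $P_\nu$ is entire, with $P_\nu(0)=1$ and
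$P_\nu(\zeta_j)=0$. Both $|\sinh\xi|$ and $|\xi^{-1}\sinh\xi|$ are at most
$e^{|\Re\xi|}$, and $|\ell_j\zeta_j|^{-2}\le Cj^{-4/3}$. So the second form gives
\begin{equation}\label{Pnu}
|P_\nu(z)|\le\prod_{j\ge1}\big(1+Cj^{-4/3}\big)e^{2\ell_j|\Re z|}
\le Ce^{\epsilon|\Re z|}.
\end{equation}

\smallskip
\noindent\textit{Step 3. Proof of} (i).
Fix $\chi\in C_c^\infty(-\epsilon,\epsilon)$ with $\int\chi=1$, and put
\[
G_\nu(z):=\widehat\chi(z)\,P_\nu(z)\,\frac{S_\nu(\nu+z)}{S_\nu(\nu)}.
\]
Then $G_\nu(\nu'-\nu)=\delta_{\nu\nu'}$ for $\nu'\in\Lambda$. By \eqref{Snu} and
\eqref{Pnu},
\[
|G_\nu(z)|\le C_m(1+|z|)^{-m}e^{(\tau+2\epsilon)|\Re z|}\qquad(m\in\mathbb N),
\]
with $C_m$ independent of $\nu$. Hence $G_\nu=\widehat{g_\nu}$ for a smooth
$g_\nu$ supported in $I$, and \eqref{biorth} holds. The inversion formula and
the case $m=4$ give the uniform $C^2$ bound.

\smallskip
\noindent\textit{Step 4. Proof of} (ii).
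We have $|e^{\tau z}\widehat f(z)|\le Ce^{\tau|\Re z|}$, so the meromorphic
function $e^{\tau z}\widehat f(z)/S(z)$ is bounded on $\Omega$ by \eqref{sine}.
For $|n|>N$ it has no pole in $\Delta_n$, and so it obeys the same bound there.
Being bounded outside a compact set, it is rational. It vanishes on the infinite
set $\Lambda^p$, hence everywhere, and $f=0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Controllability of the linearized system (barotropic)}\label{sec_b}

In this section the number of unknowns is $d=2$. We keep the letter $d$ because
the same argument will serve for $d=3$.

\subsection{Functional setting and well-posedness}
Let
\[
\alpha:=\sqrt{b\rb},\qquad U:=\Big(\frac\alpha\rb\rho,\,u\Big),\qquad
M:=\begin{pmatrix}0&\alpha\\ \alpha&0\end{pmatrix},\qquad
D:=\diag(0,\lambda_0).
\]
When the control acts on the $k$th unknown, the problem reads
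\begin{equation}\label{sys}
U_t+(\ub+M)U_x=DU_{xx},\qquad U(t,0)-U(t,2\pi)=f(t)e_k,\qquad
DU_x(t,0)=DU_x(t,2\pi),
\end{equation}
where $f$ is a fixed positive multiple of the control. Integration by parts
shows that the Fourier coefficients $Y_n(t):=\int_0^{2\pi}U(t,x)e^{-inx}\,dx$
satisfy
\begin{equation}\label{ode}
Y_n'=A_nY_n+B_nf,\qquad A_n:=-n^2D-in(\ub+M),\qquad B_n:=(\ub+M-inD)e_k.
\end{equation}
We take \eqref{ode} as the definition of a solution. Since $A_n+A_n^*\le0$, we
have $|Y_n(t)|\le|Y_n(0)|+C(1+|n|)\|f\|_{L^2}$. So for $U(0)\in(L^2)^d$ and
$f\in L^2(0,T)$ there is a unique solution in $C([0,T];(H^{-2}_\per)^d)$. It
agrees with the solution by transposition of \cite{K}, because the transposition
identity for the adjoint states $\phi(t)e^{inx}$ is the weak form of
\eqref{ode}.

The state spaces in our theorems are, for $1\le k\le d$,
\[
X_k:=\big\{\text{states in }(\dot L^2)^d\text{ such that }
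\lambda_0\rho_0'+\rb u_0\in H^{k-2}_\per\big\}.
\]
Indeed, the condition is void for $k=1$, and it means $\rho_0\in H^1_\per$ for
$k=2$.

\subsection{Spectral analysis}
From now on $\omega:=\alpha^2/\lambda_0$.

\begin{lemma}\label{lem_spec}\leavevmode
\begin{enumerate}[(a)]
\item For $n\ne0$, every eigenvalue $\nu$ of $A_n$ is nonzero. Its eigenspace is
spanned by one vector $w$, with $w_1=1$ and no zero component.
\item For large $|n|$, the matrix $A_n$ has $d$ distinct eigenvalues, all with
imaginary part $-\ub n$. One of them, called hyperbolic, satisfies
\[
\nu_n^h=\sigma_n+O(n^{-2}),\qquad
w=e_1+\frac{\alpha}{\lambda_0in}e_2+O(n^{-2}),\qquad
|w_k|\asymp|n|^{1-k}\quad(1\le k\le d).
\]
The others, called parabolic, satisfy $\Re\nu\le-cn^2$ and $c\le|w_k|\le Cn^2$
for $1\le k\le d$.
\item For every sufficiently large $N$, the sets $\Lambda^h$ and $\Lambda^p$ of
hyperbolic and parabolic eigenvalues with $|n|>N$ satisfy {\rm(H)} and {\rm(P)}.
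\end{enumerate}
\end{lemma}

\begin{proof}
Write $\nu=s-i\ub n$, so that the eigenvalue equation is
\begin{equation}\label{eig}
(s+n^2D+inM)w=0.
\end{equation}
Its determinant is $\Pi_n(s):=s^2+\lambda_0n^2s+\alpha^2n^2$, so $s\ne0$. The
first row gives $w=(1,is/(\alpha n))$ up to a factor. Also
$|w|^2\Re\nu=-n^2\,\overline w\cdot Dw<0$. This proves (a).

For large $|n|$ the roots of $\Pi_n$ are real, and they equal
$-\omega+O(n^{-2})$ and $-\lambda_0n^2+O(1)$. This gives (b), and (H) for large
$N$. Parabolic eigenvalues with different $n$ are at least $\ub$ apart, because
their imaginary parts are. For those in a given disc of radius $L\ge\ub/2$, the
real part confines $n^2$ to an interval of length $CL$. Such an interval
contains at most $1+\sqrt{CL}$ squares, and (P) follows.
\end{proof}

The generator $A$ acts on the $n$th Fourier mode as $A_n$, and $A_0=0$. By (a),
condition \eqref{S} therefore says that
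\begin{equation}\label{disj}
\text{the matrices $A_n$, $n\in\mathbb Z$, have pairwise disjoint spectra.}
\end{equation}
Since $A_n^*=A_{-n}$, it makes no difference whether \eqref{S} is imposed on $A$
or, as in \cite{K}, on $A^*$. Lemma \ref{lem_res} shows that for \eqref{sys_b}
it is equivalent to non-resonance. Theorems \ref{thm_den} and \ref{thm_vel} thus
follow from the next statement, which we prove in the rest of this section.

\begin{proposition}\label{prop}
Consider \eqref{sys} with $1\le k\le d$.
\begin{enumerate}[(i)]
\item If $T>2\pi/\ub$ and \eqref{disj} holds, every state in $X_k$ can be driven
to zero at time $T$.
\item No state in $(\dot L^2)^d\setminus X_k$ can be driven to zero at any time.
\item No nonzero trigonometric polynomial can be driven to zero at a time
$T\le2\pi/\ub$.
\item If \eqref{disj} fails, some trigonometric polynomial with mean zero cannot
be driven to zero at any time.
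\end{enumerate}
\end{proposition}

\subsection{Moment equations and their estimates}
The matrix $A_n$ equals its transpose, and $B_n=\frac inA_ne_k$ for $n\ne0$.
Hence $A_nw=\nu w$ implies
\begin{equation}\label{obs}
w\cdot B_n=\frac{i\nu w_k}{n}\ne0,
\end{equation}
and \eqref{ode} gives
\begin{equation}\label{scalar}
y_{n,\nu}'=\nu y_{n,\nu}-f,\qquad\text{where}\quad
y_{n,\nu}(t):=\frac{in\,w\cdot Y_n(t)}{\nu w_k}.
\end{equation}
Fix $N$ so large that Lemma \ref{lem_spec}(c) applies and (b) holds for $|n|>N$.
Each $\nu\in\Lambda$ belongs to exactly one mode $n$ with $|n|>N$, and we put
$c_\nu:=y_{n,\nu}(0)$. Then $e^{-\nu T}y_{n,\nu}(T)=c_\nu-\widehat f(\nu)$. For
$|n|>N$ the eigenvectors of $A_n$ span $\mathbb C^d$, so
\begin{equation}\label{moment}
Y_n(T)=0\ \text{ for all }|n|>N\quad\Longleftrightarrow\quad
\widehat f(\nu)=c_\nu\ \text{ for all }\nu\in\Lambda.
\end{equation}

\begin{lemma}\label{lem_c}
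Let the initial state be in $(\dot L^2)^d$. Then $c_\nu=O(n^2)$ for the
parabolic eigenvalues of $A_n$. Moreover, $(c_\nu)_{\nu\in\Lambda^h}\in\ell^2$
if and only if the state is in $X_k$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{lem_spec}(b), since $|\nu|\ge\ub|n|$.
For $\nu=\nu_n^h$ the same lemma gives $|\nu w_k|^{-1}\asymp|n|^{k-2}$ and
\[
in\,w\cdot Y_n(0)=\frac{\alpha}{\lambda_0\rb}\,v_n+O(|n|^{-1})|Y_n(0)|,
\]
where $v_n$ is the $n$th Fourier coefficient of $\lambda_0\rho_0'+\rb u_0$. As
$k\le3$, the remainder contributes an $\ell^2$ sequence to $c_\nu$. So
$(c_\nu)_{\nu\in\Lambda^h}\in\ell^2$ exactly when $(|n|^{k-2}v_n)\in\ell^2$.
\end{proof}

\subsection{Null controllability at large time}\label{sec_pos}
We prove Proposition \ref{prop}(i) by constructing the two terms $f_1$ and $f_2$
of \eqref{control}.

\smallskip
\noindent\underline{High frequencies.}
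Apply Lemma \ref{lem_key}(i) with $I=[t_0,T]$, where $0<t_0<T-2\pi/\ub$, and set
\[
f_1(t):=\sum_{\nu\in\Lambda}c_\nu e^{\nu t}g_\nu(t).
\]
The parabolic terms are $O(n^2e^{-ct_0n^2})$, so their sum converges uniformly.
For $\nu=\nu_n^h$, the function $\phi_n:=e^{\nu t}g_\nu$ is $e^{-i\ub nt}$ times
a function supported in $I$ and bounded in $C^2$ uniformly in $n$. Two
integrations by parts give $|\int\phi_n\overline{\phi_l}|\le C/(1+(n-l)^2)$.
Hence, for finite sums,
\begin{equation}\label{bessel}
\Big\|\sum_na_n\phi_n\Big\|_{L^2}^2
\le C\sum_{n,l}\frac{|a_n|^2+|a_l|^2}{1+(n-l)^2}\le C\sum_n|a_n|^2.
\end{equation}
By Lemma \ref{lem_c}, the series for $f_1$ converges in $L^2(0,T)$. By
\eqref{biorth}, $\widehat{f_1}(\nu)=c_\nu$ for all $\nu\in\Lambda$.

\smallskip
\noindent\underline{Low frequencies.}
The initial state has mean zero, so $Y_0(t)=B_0\int_0^tf$. The vector
$Z(t):=\big(\int_0^tf,\ (Y_n(t))_{0<|n|\le N}\big)$ satisfies
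\begin{equation}\label{low}
e^{-T\mathbf A}Z(T)=Z(0)+\widehat f(\mathbf A)\mathbf B,\qquad
\mathbf A:=\diag\big(0,(A_n)_{0<|n|\le N}\big),\quad
\mathbf B:=\big(1,(B_n)_{0<|n|\le N}\big).
\end{equation}

First, every vector has the form $Q(\mathbf A)\mathbf B$ with $Q$ a polynomial.
Otherwise the space $\{w:w\cdot\mathbf A^j\mathbf B=0\text{ for all }j\ge0\}$
would be nonzero. It is invariant under the symmetric matrix $\mathbf A$, so it
would contain an eigenvector $w$. By \eqref{disj}, $w$ lies in a single block.
Then $w\cdot\mathbf B\ne0$, trivially for the first block and by \eqref{obs} for
the others. This is a contradiction.

Next, there is a smooth $g$ supported in $I$ such that $\widehat g$ vanishes on
$\Lambda$ and at no eigenvalue of $\mathbf A$. Start from $g=e^{\nu t}g_\nu'$
with any $\nu\in\Lambda$. Its transform $(z-\nu)\widehat{g_\nu}(z-\nu)$ vanishes
on $\Lambda$, but not identically. If $\widehat g(\zeta)=0$ at an eigenvalue
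$\zeta$ of $\mathbf A$, replace $g$ by $\int_0^te^{\zeta(t-t')}g(t')\,dt'$. This
function is again supported in $I$. Its transform is $\widehat g(z)/(z-\zeta)$,
which still vanishes on $\Lambda$ because $\zeta\notin\Lambda$ by \eqref{disj}.
Finitely many such steps produce $g$.

The matrix $\widehat g(\mathbf A)$ is now invertible, so we can choose $Q$ with
\[
\widehat g(\mathbf A)Q(\mathbf A)\mathbf B=-Z(0)-\widehat{f_1}(\mathbf A)\mathbf B.
\]
Let $f_2:=Q(d/dt)g$, so that $\widehat{f_2}=\widehat g\,Q$, and take
$f=f_1+f_2$. Then $Z(T)=0$ by \eqref{low}. Since $\widehat{f_2}$ vanishes on
$\Lambda$, \eqref{moment} gives $Y_n(T)=0$ for $|n|>N$. Thus $U(T)=0$.\qed

\subsection{Lack of null controllability for less regular initial states}
Suppose that $f\in L^2(0,T)$ drives a state of $(\dot L^2)^d$ to zero. The
derivative of $\widehat f$ is bounded on vertical strips, so \eqref{moment}
gives
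\[
c_{\nu_n^h}=\widehat f(\sigma_n)+O(n^{-2})
=\int_0^Te^{\omega t}f(t)e^{i\ub nt}\,dt+O(n^{-2}).
\]
This sequence is in $\ell^2$, by Bessel's inequality on finitely many intervals
of length $2\pi/\ub$. By Lemma \ref{lem_c} the state lies in $X_k$, which proves
Proposition \ref{prop}(ii).\qed

\subsection{Lack of controllability at small and critical time}
Let $T\le2\pi/\ub$, and suppose that $f$ drives a trigonometric polynomial to
zero at time $T$. Choose $N$ larger than its degree. Then all $c_\nu$ vanish, so
$f=0$ by \eqref{moment} and Lemma \ref{lem_key}(ii). Hence
$Y_n(0)=e^{-TA_n}Y_n(T)=0$ for every $n$. This proves Proposition
\ref{prop}(iii).\qed

\subsection{Lack of approximate controllability}
Let $\nu$ be an eigenvalue of both $A_n$ and $A_l$, with $n\ne l$. Then
$n,l\ne0$ by Lemma \ref{lem_spec}(a). By \eqref{scalar},
$y:=y_{n,\nu}-y_{l,\nu}$ satisfies $y(T)=e^{\nu T}y(0)$ whatever the control.
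For $U(0)=e^{inx}e_1$ we have $y(0)\ne0$, so $U(T)$ lies in a closed affine
hyperplane that misses the origin. The zero state can thus be neither reached
nor approximated, which proves Proposition \ref{prop}(iv).\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Controllability of the linearized system (non-barotropic)}\label{sec_nb}

\subsection{Functional setting}
Put $\alpha:=\sqrt{R\tb}$ and $\beta:=R\sqrt{\tb/c_0}$. The problem
\eqref{sys_nb}, \eqref{bc_b}, \eqref{bc_nb} takes the form \eqref{sys} with
$d=3$ and
\[
U:=\Big(\frac\alpha\rb\rho,\,u,\,\frac R\beta\theta\Big),\qquad
M:=\begin{pmatrix}0&\alpha&0\\ \alpha&0&\beta\\0&\beta&0\end{pmatrix},\qquad
D:=\diag(0,\lambda_0,\kappa_0).
\]
The proof of Proposition \ref{prop}, and the equivalence of \eqref{S} with
\eqref{disj}, used only that $M$ and $D\ge0$ are real and symmetric, that
$k\le3$, and Lemma \ref{lem_spec}. To prove Theorem \ref{thm_nb} it remains to
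check that lemma, again with $\omega=\alpha^2/\lambda_0$.

\subsection{Spectral analysis}
\begin{proof}[Proof of Lemma \ref{lem_spec} for $d=3$ and $\lambda_0\ne\kappa_0$]
The determinant of \eqref{eig} is
\[
s(s+\lambda_0n^2)(s+\kappa_0n^2)+n^2\big[\beta^2s+\alpha^2(s+\kappa_0n^2)\big].
\]
For $n\ne0$ it vanishes neither at $s=0$ nor at $s=-\kappa_0n^2$. The first and
third rows of \eqref{eig} give, up to a factor,
\begin{equation}\label{w3}
w=\Big(1,\ \frac{is}{\alpha n},\ \frac{\beta s}{\alpha(s+\kappa_0n^2)}\Big).
\end{equation}
As before $|w|^2\Re\nu=-n^2\,\overline w\cdot Dw<0$, and (a) follows.

With $s=n^2\xi$ and $h=n^{-2}$, the characteristic equation becomes
\[
\xi(\xi+\lambda_0)(\xi+\kappa_0)+h\big[\beta^2\xi+\alpha^2(\xi+\kappa_0)\big]=0.
\]
At $h=0$ this real cubic has the simple roots $0,-\lambda_0,-\kappa_0$. By the
implicit function theorem, for small $h$ its roots are real and smooth in $h$.
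The derivatives of the first and third at $h=0$ are $-\omega$ and
$\beta^2/(\kappa_0-\lambda_0)$. So for large $|n|$ the three values of $s$ are
real, and \eqref{w3} gives the following table.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c}
\qquad s&|w_2|\asymp&|w_3|\asymp\\ \hline
-\omega+O(n^{-2})&|n|^{-1}&n^{-2}\\
-\lambda_0n^2+O(1)&|n|&1\\
-\kappa_0n^2+\beta^2/(\kappa_0-\lambda_0)+O(n^{-2})&|n|&n^2
\end{array}
\]
In the first row $w_2=\alpha/(\lambda_0in)+O(|n|^{-3})$. This proves (b), and
(H) for large $N$.

For $|n|>N$, parabolic eigenvalues with different $n$ have imaginary parts at
least $\ub$ apart, whichever branches they belong to. The two with the same $n$
are at distance $|\lambda_0-\kappa_0|n^2+O(1)$. The count of squares made for
$d=2$ applies to each branch, so (P) holds for large $N$.
\end{proof}

This completes the proof of Theorem \ref{thm_nb}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
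\section{Further comments and conclusions}\label{sec_com}

\subsection{The assumptions on the coefficients}
The Diophantine condition of \cite{K} serves to keep $\lambda_0n^2$ away from
$\kappa_0l^2$. It is not needed because the drift $\ub$ already puts the
eigenvalues of different high modes on different horizontal lines. The case
$\lambda_0=\kappa_0$ is treated neither in \cite{K} nor here.

Condition \eqref{S} holds for all but countably many $\ub$ when the other
coefficients are fixed. Indeed, the roots $s$ in \eqref{eig} do not depend on
$\ub$, and the modes $n\ne l$ share an eigenvalue only if a root for $n$ and a
root for $l$ differ by $i\ub(l-n)$.

\subsection{The Ingham-type inequality as a consequence}
Let $\Lambda$ be as in Lemma \ref{lem_spec} and $T>2\pi/\ub$. The estimates of
Section \ref{sec_pos} give $\|f_1\|_{L^2}\le C\|(c_\nu)\|_{\ell^2}$ for
arbitrary coefficients $c_\nu$. Pair $f_1$ with a finite sum
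$\sum a_\nu e^{\nu(T-t)}$ and choose $c_\nu=\overline{a_\nu e^{\nu T}}$. The
Cauchy--Schwarz inequality then yields
\[
\sum_{\nu\in\Lambda}|a_\nu|^2e^{2T\Re\nu}
\le C\int_0^T\Big|\sum_{\nu\in\Lambda}a_\nu e^{\nu t}\Big|^2dt.
\]
For these exponents, this is the inequality that \cite{K} takes from
\cite{BCDK}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Properties of the eigenvalues}\label{app}

\begin{lemma}\label{lem_res}
For the barotropic system, \eqref{disj} fails if and only if \eqref{R1} or
\eqref{R2} holds.
\end{lemma}

\begin{proof}
By Lemma \ref{lem_spec}(a) and the relation $A_{-n}=\overline{A_n}$, it suffices
to consider pairs $n\ne l$ with $1\le n\le|l|$. Recall that
$\Pi_n(s)=s^2+\lambda_0n^2s+\alpha^2n^2$ and $\alpha^2=b\rb$. The matrices $A_n$
and $A_l$ share an eigenvalue exactly when $\Pi_n$ and $\Pi_l$ have roots $s$
and $s'$ with
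\[
s'-s=i\ub(l-n).
\]
If $l=-n$, then $\Pi_l=\Pi_n$. The condition says that the discriminant
$\lambda_0^2n^4-4\alpha^2n^2$ equals $-4\ub^2n^2$, which is \eqref{R1}.

Let $n<|l|$. The roots $s,s'$ must have the same real part, and they cannot both
be real. The roots of $\Pi_m$ are nonreal exactly when $\lambda_0|m|<2\alpha$,
and their real part is then $-\lambda_0m^2/2$. If $s'$ were nonreal, $s$ would
be nonreal too, with a different real part. So $s'$ is real, $s$ is not, and
$s'=\Re s=-\lambda_0n^2/2$. The condition is therefore equivalent to
\[
\Pi_l\Big(-\frac{\lambda_0n^2}2\Big)=0\qquad\text{and}\qquad
\alpha^2n^2-\frac{\lambda_0^2n^4}4=\ub^2(l-n)^2.
\]
Solving the first equation for $\alpha^2$ and substituting in the second gives
\eqref{R2}.
\end{proof}

In the example of Remark \ref{rem_b}, $\Pi_3(s)=(s+45)^2+36^2$ and
$\Pi_5(s)=(s+45)(s+205)$. The roots $s=-45-36i$ and $s'=-45$ differ by
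$36i=i\ub(5-3)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

\bibitem{BKL} K.~Beauchard, A.~Koenig and K.~Le Balc'h,
\emph{Null-controllability of linear parabolic-transport systems},
J. \'Ec. polytech. Math. 7 (2020), 743--802.

\bibitem{BCDK} K.~Bhandari, S.~Chowdhury, R.~Dutta and J.~Kumbhakar,
\emph{Boundary null-controllability of 1d linearized compressible Navier-Stokes
system by one control force}, arXiv:2204.02375.

\bibitem{CM} S.~Chowdhury and D.~Mitra,
\emph{Null controllability of the linearized compressible Navier--Stokes
equations using moment method}, J. Evol. Equ. 15 (2015), 331--360.

\bibitem{CMRR} S.~Chowdhury, D.~Mitra, M.~Ramaswamy and M.~Renardy,
\emph{Null controllability of the linearized compressible Navier Stokes system
in one dimension}, J. Differential Equations 257 (2014), 3813--3849.

\bibitem{EGGP} S.~Ervedoza, O.~Glass, S.~Guerrero and J.-P.~Puel,
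\emph{Local exact controllability for the one-dimensional compressible
Navier--Stokes equation}, Arch. Ration. Mech. Anal. 206 (2012), 189--238.

\bibitem{FR} H.~O.~Fattorini and D.~L.~Russell,
\emph{Exact controllability theorems for linear parabolic equations in one space
dimension}, Arch. Ration. Mech. Anal. 43 (1971), 272--292.

\bibitem{HYZ} Z.-J.~Han, K.~Yu and E.~Zuazua,
\emph{Sharp boundary null controllability of a degenerate parabolic-hyperbolic
coupled system}, arXiv:2612.34457.

\bibitem{Hautus} M.~L.~J.~Hautus,
\emph{Controllability and observability conditions of linear autonomous
systems}, Indag. Math. 31 (1969), 443--448.

\bibitem{Hormander} L.~H\"ormander,
\emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed.,
Springer, 1990.

\bibitem{Ingham} A.~E.~Ingham, \emph{A note on Fourier transforms},
J. London Math. Soc. 9 (1934), 29--32.

\bibitem{KL} A.~Koenig and P.~Lissy,
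\emph{Null-controllability of underactuated linear parabolic-transport systems
with constant coefficients}, arXiv:2301.00471.

\bibitem{KT} V.~Komornik and G.~Tenenbaum,
\emph{An Ingham--M\"untz type theorem and simultaneous observation problems},
Evol. Equ. Control Theory 4 (2015), 297--314.

\bibitem{K} J.~Kumbhakar,
\emph{Null controllability of one-dimensional barotropic and non-barotropic
linearized compressible Navier-Stokes system using one boundary control},
arXiv:2301.04080.

\bibitem{Levin} B.~Ya.~Levin, \emph{Lectures on Entire Functions},
Amer. Math. Soc., 1996.

\bibitem{LK} W.~A.~J.~Luxemburg and J.~Korevaar,
\emph{Entire functions and M\"untz--Sz\'asz type approximation},
Trans. Amer. Math. Soc. 157 (1971), 23--37.

\bibitem{Maity} D.~Maity,
\emph{Some controllability results for linearized compressible Navier--Stokes
system}, ESAIM Control Optim. Calc. Var. 21 (2015), 1002--1028.

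\bibitem{MRR} P.~Martin, L.~Rosier and P.~Rouchon,
\emph{Null controllability of the structurally damped wave equation with moving
control}, SIAM J. Control Optim. 51 (2013), 660--684.

\bibitem{Olive} G.~Olive,
\emph{Compactness-uniqueness method for null controllability},
arXiv:2611.14790.

\bibitem{SAI} T.~I.~Seidman, S.~A.~Avdonin and S.~A.~Ivanov,
\emph{The ``window problem'' for series of complex exponentials},
J. Fourier Anal. Appl. 6 (2000), 233--254.

\bibitem{Tucsnak} M.~Tucsnak,
\emph{Simultaneous exact-null controllability and applications},
preprint hal-05716858, 2026.

\bibitem{ZZ} X.~Zhang and E.~Zuazua,
\emph{Polynomial decay and control of a 1-d hyperbolic-parabolic coupled
system}, J. Differential Equations 204 (2004), 380--438.

\end{thebibliography}
\end{document}
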